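# Towards Provable Myopic Elicitation: Expected Value of Information Meets Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The *expected value of information (EVOI)*, known in simulation optimization as the *knowledge gradient*, is the standard Bayesian rule for choosing a question. It looks only one answer ahead. Existing regret bounds for EVOI-inspired conversational bandits rest on noise injected into every query, so they say little about the rule itself. We give a smoothed analysis of exact EVOI, with greedy recommendations and no added exploration. An adversary chooses $N$ items in $d$ dimensions, key terms that cover them, and a Gaussian prior. The known baseline score of each item is then perturbed *once*, with standard deviation $\sigma$. We prove that the expected regret at step $n$ is $\widetilde O(d^4/(\sigma n))$. The cumulative regret is therefore $\widetilde O(d^4/\sigma)$, which is polylogarithmic in both the horizon and the catalog size. Two lower bounds establish a sharp threshold. For $\sigma\ge n^{-1/2}$, no policy has a better dependence on $n$ and $\sigma$, up to logarithms. For polynomially smaller $\sigma$, EVOI is polynomially suboptimal.

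## CCS Concepts

• **Information systems** → **Recommender systems**; • **Theory of computation** → **Online learning theory**.

## Keywords

Conversational Recommendation, Value of Information, Knowledge Gradient, Smoothed Analysis

## 1 Introduction

A conversational recommender learns about a user by asking questions as well as by recommending items. Decision theory offers a natural way to choose a question: maximize the expected improvement in the next recommendation [12]. This rule, EVOI, is a mainstay of preference elicitation [23, 24] and of Bayesian optimization [9, 10].

Whether it works over a long conversation is much less clear. The value of information is not concave [11, 18]. An important uncertainty may take many answers to resolve, so that a single answer is almost worthless. EVOI can then spend its whole budget separating items of nearly equal value.

The paper *Towards Efficient Conversational Recommendations* [1] identifies the lack of a regret guarantee as a central weakness of EVOI, and proposes to bring in smoothed analysis. It replaces EVOI by a gradient surrogate and adds fresh Gaussian noise to the key terms before every query. Its proofs use the queries only through an eigenvalue bound supplied by that noise. Indeed, the regime it analyzes has at most one query per round, and there the surrogate gives all key terms the same score. This leaves the underlying question open: *does exact EVOI, acting alone, have low regret on smoothed instances?*

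We answer it in the original sense of Spielman and Teng [22]: the input is perturbed once, and the algorithm is unchanged. The perturbation alters neither the available measurements nor the information they carry. Our contributions are the following.

- **A guarantee for exact EVOI.** Its smoothed cumulative regret is $\widetilde O(d^4/\sigma)$ for every Gaussian prior (Theorem 1). To our knowledge, this is the first finite-time regret bound for the knowledge gradient that is polylogarithmic in the number of alternatives and does not assume submodularity.
- **Optimality and a sharp threshold.** The dependence on $n$ and $\sigma$ is optimal among all policies when $\sigma\ge n^{-1/2}$ (Theorem 2). EVOI ceases to be optimal below this scale (Theorem 3).
- **Extensions.** A learner that perturbs the baselines itself has $\widetilde O(\sqrt T)$ regret on every catalog. The analysis also covers a fixed, non-random user and Gaussian process optimization (Corollaries 1–3).

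## 2 Related Work

Three lines of research bear on our question.

The first studies *myopic value of information*. The knowledge gradient is consistent for independent and correlated normal beliefs [9, 10] and for Gaussian processes [5]. For independent arms, Ryzhov [21] derives asymptotic sampling ratios, and Li and Gao [15] give instance-dependent finite-time bounds. Wang and Powell [25] study approximation guarantees under a submodularity assumption, which fails in general. Astudillo et al. [4] obtain an asymptotic $o(1/n)$ rate for a related rule with comparison feedback on a fixed finite set, under separation conditions. Mussmann [17] bounds the risk of myopic design for squared loss, where the design does not depend on the answers. In our setting it does, and this is the main difficulty.

The second is *conversational bandits*, introduced by Zhang et al. [27]. Later algorithms secure coverage of the feature space by a barycentric spanner [26], by repeated perturbation of key terms [1, 2], or by an eigenvalue term in the query objective [28]. EVOI has no such mechanism, and we use no lower bound on the eigenvalues of the design.

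The third is *smoothed analysis*. Kannan et al. [14] and Raghavan et al. [19] show that greedy bandit algorithms succeed when contexts are freshly perturbed in every round. We instead use one perturbation to limit the number of nearly optimal items. This idea comes from isolation lemmas [6, 16, 20]. A similar one-time perturbation underlies Follow the Perturbed Leader [13].

## 3 Background and Problem Formulation

Let $Z$ be standard normal with tail function $\bar\Phi$, and let $f(x)=\mathbb E(Z-x)^+$. Write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. The letters $C,c$ denote positive universal constants that may change from line to line. The notation $\widetilde O$ hides powers of logarithms of the problem parameters.

### 3.1 Conversational Bandits

There is a fixed catalog $\mathcal A$ of $N\ge2$ items. Item $a$ has a known feature $x_a\in\mathbb R^d$ and a known baseline $\nu_a\in\mathbb R$, such as its popularity. For a user $\theta$, define
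$$u_a(\theta)=\nu_a+x_a^\top\theta,\qquad h(\theta)=\max_a u_a(\theta).$$
The reward model of [1] is the case $\nu=0$. The key terms form a finite set $\mathcal K\subset\mathbb R^d$.

Each round consists of a query followed by a recommendation. We number these *steps* $t=0,1,2,\dots$. At step $t$ the learner measures a vector $y_t$ and observes $y_t^\top\theta+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$. At even steps, $y_t$ is a key term. At odd steps, it is the feature of the recommended item, whose baseline is subtracted from the reward.

### 3.2 Bayesian Preference Elicitation

The user is drawn from $\mathcal N(\mu_0,\Sigma_0)$. We assume that, for some $\kappa\ge1$,
$$\|q\|_{\Sigma_0}\le1\quad(q\in\mathcal K),\qquad x_a\in\kappa\cdot\mathrm{conv}(\mathcal K\cup-\mathcal K)\quad(a\in\mathcal A).\tag{1}$$
The second condition says that the key terms cover the items. It holds with $\kappa=1$ if the items themselves can be queried. The bounds quoted above treat $\kappa$ as a constant.

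Let $\mathcal F_t$ contain the baselines and the first $t$ observations. The posterior is $\mathcal N(\mu_t,\Sigma_t)$. With $s_t(y)=\Sigma_ty/\sqrt{1+y^\top\Sigma_ty}$ and $s_t=s_t(y_t)$, it evolves as
$$\mu_{t+1}=\mu_t+Z_{t+1}s_t,\qquad\Sigma_{t+1}=\Sigma_t-s_ts_t^\top,\tag{2}$$
where $Z_{t+1}$ is standard normal and independent of $\mathcal F_t$. Every posterior satisfies (1).

The *leader* $a_t$ maximizes $u_a(\mu_t)$. The *gap* of item $b$ is $\Delta_t(b)=h(\mu_t)-u_b(\mu_t)$. The instantaneous and cumulative regrets are
$$r_t=h(\theta)-u_{a_t}(\theta),\qquad R(T)=\sum_{i=1}^Tr_{2i-1}.$$
Let $W_t=\mathbb E[r_t\mid\mathcal F_t]$. By Jensen's inequality, $h(\mu_t)$ is a submartingale whose expected future increase is at most $W_t$. In particular, $\mathbb E\,r_t$ is nonincreasing.

### 3.3 Expected Value of Information

We use the classical definition, with the maximum over items inside the expectation:
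$$\mathrm{EVOI}_t(q)=\mathbb E_Z\,h\big(\mu_t+Zs_t(q)\big)-h(\mu_t).$$
Given the $N$ slopes $x_a^\top s_t(q)$, it can be evaluated in $O(N\log N)$ time [10].

## 4 Key Techniques

### 4.1 Smoothed Catalogs

**Definition 1** (Smoothed catalog). An adversary chooses features, key terms and a prior satisfying (1), together with arbitrary numbers $\bar\nu_a$. The *$\sigma$-smoothed catalog* has baselines $\nu_a=\bar\nu_a+\sigma g_a$. The $g_a$ are independent standard normals, drawn once and independently of the user.

Call step $t$ *crowded* if more than $k$ items have gap at most $\epsilon$. We show that, for $k=\widetilde O(d)$ and $\epsilon$ slightly below $\sigma$, with high probability no step is crowded. The argument is uniform over posterior means, so it does not matter that the learner's path depends on the perturbation.

### 4.2 Counting Near Ties

Fix $L\ge1$. At step $t$, write $v_b=x_b-x_{a_t}$.

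**Definition 2** (Certificate). Step $t$ is *$\delta$-certified* if $L\|v_b\|_{\Sigma_t}\le\Delta_t(b)+\delta$ for every item $b$.

At such a step the leader is almost certainly $\delta$-optimal. At an uncertified step the largest EVOI can still be exponentially small in $1/\delta^2$, so one cannot argue that every query makes progress. We bound the *number* of uncertified steps instead, using three observations.

1. At an uncertified step, EVOI is working on a near tie. Some rival lies within about $1/\delta$ one-step standard deviations of the leader, and the chosen query is nearly the best one for that pair.
2. The estimated difference within a pair is a martingale. Like a random walk, it spends only about $\sqrt m/\delta$ of $m$ steps in such a tie.
3. Few pairs ever matter. The gaps of all items have the *same* drift, and its total is at most $W_0$. So only about $k(1+W_0/\epsilon)$ items pass through the group of contenders.

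Together these allow about $k^2\delta^{-1}\sqrt{m(1+W_0/\epsilon)}$ uncertified steps out of $m$. A $2\delta$-certificate gives $W_0=O(\delta)$. The certified error therefore halves within about $k^4(\delta^{-2}+(\epsilon\delta)^{-1})$ steps.

## 5 Algorithm Design

### 5.1 Greedy Recommendation with Exact EVOI

The algorithm is the textbook one and has no tuning parameters. Ties are broken by any fixed rule.

> **Algorithm 1: Greedy-EVOI**
>
> For $t=0,1,2,\dots$:
> 1. If $t$ is even, ask a key term that maximizes $\mathrm{EVOI}_t$.
> 2. If $t$ is odd, recommend the leader $a_t$.
> 3. Update the posterior by (2).

### 5.2 Self-Smoothing

If the catalog is not smoothed, the learner can draw the $g_a$ itself and use $\nu_a+\sigma g_a$ when computing leaders and EVOI. We call this *self-smoothed* Greedy-EVOI. Its regret is measured on the original catalog.

## 6 Theoretical Analysis

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C. Probabilities include the perturbation.

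**Theorem 1** (Smoothed regret of EVOI). *Let $\sigma\in(0,1]$, $n\ge1$ and $p\in(0,1/2]$. Put*
$$\Lambda=\log\frac{2\kappa dNn}{\sigma p},\qquad Q=C_*\kappa^4d^4\Lambda^{12},$$
*where $C_*$ is a sufficiently large universal constant. On every $\sigma$-smoothed catalog, Algorithm 1 satisfies*
$$r_n\le\sqrt{Q/n}+Q/(\sigma n)$$
*with probability at least $1-p$. Moreover,*
$$\mathbb E\,r_n=\widetilde O\Big(\frac{\kappa^4d^4}{\sigma n}\Big),\qquad\mathbb E\,R(T)=\widetilde O\Big(\frac{\kappa^4d^4}{\sigma}\Big).$$

The proof allows any $\mathcal F_t$-measurable $y_t\in\kappa\cdot\mathrm{conv}(\mathcal K\cup-\mathcal K)$ at odd steps. The choice $y_t=0$ gives the ordinary knowledge-gradient policy.

**Theorem 2** (Lower bound for all policies). *For every $\sigma\in(0,1]$ and $n\ge1$, there is a $\sigma$-smoothed catalog with $d=\kappa=1$ and $N=2$ on which every policy's recommendation after $n$ steps has expected regret at least*
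$$c\min\{n^{-1/2},\,(\sigma n)^{-1}\}.$$
*For $T\ge\sigma^{-2}$, there is such a catalog on which every policy has expected cumulative regret at least $c/\sigma$.*

**Theorem 3** (Failure below the threshold). *Let $n$ be sufficiently large and $0\le\sigma\le n^{-1/2}(\log n)^{-2}$. There is a $\sigma$-smoothed catalog with $d=2$, $\kappa=1$ and $N=2n+2$ on which Algorithm 1 has*
$$\mathbb E\,r_t\ge\frac{c}{\sqrt{\log n}\,\big(1+n^{3/4}\sqrt\sigma\big)}\qquad\text{for all }t\le n.$$

Theorem 1 has three further consequences.

**Corollary 1** (Arbitrary catalogs). *Let $n=2T\ge\kappa^4d^4$. On every catalog satisfying (1), self-smoothing with $\sigma=\kappa^2d^2/\sqrt n$ gives expected regret $\widetilde O(\kappa^2d^2/\sqrt n)$ at step $n$, and expected cumulative regret $\widetilde O(\kappa^2d^2\sqrt T)$.*

**Corollary 2** (A fixed user). *Run Algorithm 1 with prior $\mathcal N(0,I)$ on a $\sigma$-smoothed catalog, with $\sigma\in(0,1]$. For every fixed user $\theta^*$ with $\|\theta^*\|\le1$,*
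$$\mathbb E_{\theta^*}R(T)\le\mathrm{poly}\big(d,\kappa,\log(NT/\sigma)\big)/\sigma.$$

**Corollary 3** (Approximate dimension). *The bounds on $r_n$ in Theorem 1 hold in any ambient dimension, provided all vectors $\Sigma_0^{1/2}q$, $q\in\mathcal K$, lie within $1/(\kappa n)$ of one $d$-dimensional subspace.*

For example, take a fixed squared-exponential Gaussian process on $N$ points of $[0,1]^D$, any of which can be queried. Truncating the Taylor features of the kernel gives $d=O(\log^Dn)$. For fixed $D$, the knowledge gradient with a perturbed prior mean therefore has simple regret $\widetilde O(1/(\sigma n))$.

Table 1 collects the results. Myopia costs only logarithmic factors in $n$ exactly when $\alpha\le1/2$.

**Table 1: Worst-case expected regret at step $n$, for $\sigma=n^{-\alpha}$, fixed $d\ge2$ and $\kappa$, and polynomially many items.**

| Perturbation | Best policy | Greedy-EVOI |
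|---|---|---|
| $0\le\alpha\le1/2$ | $\widetilde\Theta(n^{\alpha-1})$ | $\widetilde\Theta(n^{\alpha-1})$ |
| $1/2<\alpha<3/2$ | $\widetilde\Theta(n^{-1/2})$ | $\widetilde\Omega(n^{\alpha/2-3/4})$ |
| $\alpha\ge3/2$, or $\sigma=0$ | $\widetilde\Theta(n^{-1/2})$ | $\Omega(1/\sqrt{\log n})$ |

The queries are essential to Theorem 1. Take two items with features $0$ and $1$, with $\bar\nu=0$ and prior $\mathcal N(0,1)$. Without queries, the greedy recommender starts on the first item with probability $1/2$, never learns, and has linear regret.

## 7 Conclusion

A single small perturbation of the item baselines makes exact EVOI optimal in its dependence on the horizon, up to logarithms, and $n^{-1/2}$ is the scale at which this happens.

Our results are theoretical. They assume a fixed catalog, Gaussian answers and one query per round, whereas [1] allows changing arm sets and states a better dependence on $d$. We do not claim that $d^4$ is optimal. The exact rate of EVOI in the middle row of Table 1 also remains open.

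## A Technical Lemmas for Exact EVOI and Smoothed Catalogs

In Lemmas 1–4 the baselines are fixed and arbitrary. Facts about the Gaussian distribution are collected in Lemma 7. Define
$$w_t(v)=\max_{q\in\mathcal K}|q^\top\Sigma_tv|,$$
which measures how far one query can move the estimate of $v^\top\theta$.

**Lemma 1.** *Let $v$ be the difference of two item features, and let $t\le t'$. On every sample path:*

*(a) $\|v\|_{\Sigma_t}^2\le2\kappa w_t(v)$ and $w_t(v)\le\|v\|_{\Sigma_t}\le2\kappa$;*

*(b) $\sum_{i=t}^{t'-1}(v^\top s_i)^2\le\kappa^2(t'-t)\,w_t(v)^2$;*

*(c) $w_t(v)\le\big(1+\kappa^2(t'-t)\big)\,w_{t'}(v)$.*

PROOF. Part (a) follows from $v\in2\kappa\cdot\mathrm{conv}(\mathcal K\cup-\mathcal K)$, from $\|q\|_{\Sigma_t}\le1$, and from Cauchy–Schwarz.

Let $Y$ have rows $y_t,\dots,y_{t'-1}$. The Gaussian update formula gives
$$\Sigma_t-\Sigma_{t'}=\Sigma_tY^\top(I+Y\Sigma_tY^\top)^{-1}Y\Sigma_t=\Sigma_tY^\top Y\Sigma_{t'}.$$
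The sum in (b) equals $v^\top(\Sigma_t-\Sigma_{t'})v$. By the first identity it is at most $\|Y\Sigma_tv\|^2$, and each coordinate of $Y\Sigma_tv$ has absolute value at most $\kappa w_t(v)$.

By the second identity,
$$q^\top\Sigma_tv=q^\top\Sigma_{t'}v+\sum_i(q^\top\Sigma_ty_i)(y_i^\top\Sigma_{t'}v).$$
Each summand has absolute value at most $\kappa^2w_{t'}(v)$, which proves (c). ∎

**Lemma 2** (EVOI works on a near tie). *There is a universal constant $C_0$ with the following property. Suppose that an even step $t$ is not $\delta$-certified, and let $z=6\kappa L^2/\delta$. Then some item $b$, with $\omega_b=|v_b^\top s_t|$, satisfies*
$$\omega_b>0,\qquad\Delta_t(b)\le z\,\omega_b,\qquad w_t(v_b)\le C_0\,\omega_b.$$

PROOF. Let $G=\max_q\mathrm{EVOI}_t(q)$. For each $b$, some key term has $|v_b^\top s_t(q)|\ge w_t(v_b)/\sqrt2$. Keeping only $a_t$ and $b$ in the maximum that defines $h$ gives
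$$G\ge\mathbb E\big(\omega Z-\Delta_t(b)\big)^+=\omega f\big(\Delta_t(b)/\omega\big)\quad\text{whenever }0<\omega\le w_t(v_b)/\sqrt2.\tag{3}$$

*Step 1: a lower bound on $G$.* Let $b$ violate the certificate, and put $\varsigma=\|v_b\|_{\Sigma_t}$. Then $\varsigma>\delta/L$ and $\Delta_t(b)<L\varsigma$. By Lemma 1(a), we may take $\omega=\varsigma^2/(3\kappa)$ in (3). This choice has $\Delta_t(b)/\omega\le z/2$ and $\omega\ge3\kappa(z/2)^{-2}$. Lemma 7(b) and the inequality $e^{3x/2}\ge4x$ give
$$G\ge3\kappa(z/2)^{-2}f(z/2)\ge12\kappa f(z)>0.\tag{4}$$

*Step 2: finding the rival.* Let
$$\psi(\xi)=\max_b\{\xi\,v_b^\top s_t-\Delta_t(b)\}.$$
This function is convex and nonnegative, and $\psi(0)=0$. Since the chosen query attains $G$,
$$G=\mathbb E\,\psi(Z)=\int_{\mathbb R}|\psi'(\xi)|\,\bar\Phi(|\xi|)\,d\xi.$$
As $|\psi'|\le2\kappa$, the range $|\xi|>z$ contributes at most $4\kappa f(z)\le G/3$.

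The integral $I_0=\int_{\mathbb R}\bar\Phi(|\xi|)/f(|\xi|/2)\,d\xi$ is finite by Lemma 7(a). Set $C_1=\max\{2,2I_0\}$ and $C_0=\sqrt2\,C_1$, and suppose that no item has the claimed properties.

For almost every $\xi\in[-z,z]$, a maximizer $b$ in $\psi(\xi)$ has $\omega_b=|\psi'(\xi)|$. It also has $\Delta_t(b)\le|\xi|\omega_b$, because $\psi\ge0$. If $\omega_b>0$, our supposition forces $w_t(v_b)>C_0\omega_b$. Then (3) with $\omega=C_1\omega_b$ gives
$$|\psi'(\xi)|\le\frac{G}{C_1f(|\xi|/2)}.$$
This is also true when $\omega_b=0$. So the range $|\xi|\le z$ contributes at most $GI_0/C_1\le G/2$. Hence $G\le5G/6$, contradicting (4). ∎

The next lemma is a discrete local-time estimate in the spirit of Tanaka's formula.

**Lemma 3** (Time spent near a tie). *Let $M_{t+1}=M_t+\omega_tZ_{t+1}$, with $M_t$ and $\omega_t$ adapted and $\omega_t$ bounded. Let $\alpha\le\beta$ be bounded stopping times, let $\underline\omega>0$ be $\mathcal F_\alpha$-measurable, and let $z\ge1$. Let $U$ count the times $t\in[\alpha,\beta)$ at which $|\omega_t|\ge\underline\omega$ and $|M_t|\le z|\omega_t|$. Then*
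$$\mathbb E[U\mid\mathcal F_\alpha]\le\frac{Cz}{\underline\omega}\Big(\mathbb E\Big[\sum_{t=\alpha}^{\beta-1}\omega_t^2\,\Big|\,\mathcal F_\alpha\Big]\Big)^{1/2}.$$

PROOF. Put $\lambda=z\underline\omega$ and $\varphi(x)=|x|-\lambda\log(1+|x|/\lambda)$. This function is convex and 1-Lipschitz, with $\varphi''(x)=\lambda/(\lambda+|x|)^2$. Thus $\varphi(M_t)$ is a submartingale after time $\alpha$.

Consider a counted time $t$, and suppose $|Z_{t+1}|\le1$. Every $x$ between $M_t$ and $M_{t+1}$ then has $\lambda+|x|\le3z|\omega_t|$. By Taylor's theorem,
$$\varphi(M_{t+1})-\varphi(M_t)-\varphi'(M_t)\omega_tZ_{t+1}\ge\frac{\underline\omega\,Z_{t+1}^2}{18z}.$$
The left side is nonnegative for every value of $Z_{t+1}$. So the drift of $\varphi(M_t)$ at a counted time is at least $c\underline\omega/z$.

By optional stopping and the Lipschitz property, the expected total drift is at most $\mathbb E[\,|M_\beta-M_\alpha|\mid\mathcal F_\alpha]$. Cauchy–Schwarz completes the proof. ∎

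**Lemma 4** (Counting uncertified steps). *Let $m,k\ge1$ be integers, $\epsilon>0$ and $0<\delta\le2\kappa L$. Put $\ell=1+\log_2(1+\kappa^2m)$. Let $X$ count the even steps $t<m$ that are neither crowded nor $\delta$-certified. Then*
$$\mathbb E X\le\frac{C\kappa^2L^2}{\delta}\Big(k^2\sqrt{\ell m\,(1+W_0/\epsilon)}+\frac{d\ell}{\epsilon}\Big).$$

PROOF. Let $z=6\kappa L^2/\delta\ge1$. At each counted step, Lemma 2 supplies a rival $b_t$. Write $v=x_{b_t}-x_{a_t}$ and $\omega=|v^\top s_t|$. Call the step *far* if $\Delta_t(b_t)>\epsilon/2$, and *near* otherwise.

*Step 1: far steps.* At a far step, $\omega\ge\epsilon/(2z)$. Put $\gamma_t=\log(1+y_t^\top\Sigma_ty_t)$. By Cauchy–Schwarz and Lemmas 1(a) and 2,
$$\omega^2\le\|v\|_{\Sigma_t}^2\,\frac{y_t^\top\Sigma_ty_t}{1+y_t^\top\Sigma_ty_t}\le2\kappa C_0\,\omega\,\gamma_t.$$
Hence $\gamma_t\ge\epsilon/(4\kappa C_0z)$. The standard determinant argument [3] gives
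$$\sum_{t<m}\gamma_t=\log\det\Big(I+\sum_{t<m}\Sigma_0^{1/2}y_ty_t^\top\Sigma_0^{1/2}\Big)\le d\log(1+\kappa^2m).\tag{5}$$
So there are at most $C\kappa zd\ell/\epsilon$ far steps.

*Step 2: a list of contenders.* For the analysis, maintain a list of items, initially empty. At each step $t<m$, first remove all items with gap above $\epsilon$. Then, if the step is near, insert $a_t$ and $b_t$ unless they are already present. The resulting list $S_t$ is $\mathcal F_t$-measurable. Insertions happen only at uncrowded steps, so $|S_t|\le k$ always.

Let $A$ be the number of insertions. We bound it by a variant of Doob's upcrossing argument [8]. Since $u_a(\mu_t)$ is a martingale, every gap $\Delta_t(a)$ has the same nonnegative drift as $h(\mu_t)$. Therefore
$$\mathbb E\sum_{t<m}\sum_{a\in S_t}\big(\Delta_{t+1}(a)-\Delta_t(a)\big)\le k\,\mathbb E\big[h(\mu_m)-h(\mu_0)\big]\le kW_0.$$
The left side telescopes over each stay of an item in the list. A stay starts with gap at most $\epsilon/2$, so a stay that ends in removal contributes at least $\epsilon/2$. At most $k$ stays are unfinished, and each contributes at least $-\epsilon/2$. It follows that
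$$\mathbb E A\le2k(1+W_0/\epsilon).\tag{6}$$

*Step 3: segments.* Fix an unordered pair $\{a,b\}$, and now let $v=x_a-x_b$. A *run* is a maximal interval of $[0,m)$ during which both items are listed. Cut each run into consecutive *segments* $[\alpha,\beta)$. Here $\beta$ is the first time after $\alpha$ at which the run is over or $w_\beta(v)<w_\alpha(v)/2$. The endpoints of the $j$th segment of a pair are stopping times; set both to $m$ if that segment does not exist.

By Lemma 1(c), a run has at most $\ell$ segments. Each insertion starts at most $k$ runs. Over all pairs, there are therefore at most $k\ell A$ segments, of total length at most $k^2m$.

Assign each near step $t$ to the segment of $\{a_t,b_t\}$ that contains it. If $w_\alpha(v)=0$, Lemma 1(b) shows that the segment receives no steps. Otherwise, apply Lemma 3 with
$$M_t=u_a(\mu_t)-u_b(\mu_t),\qquad\underline\omega=\frac{w_\alpha(v)}{2C_0}.$$
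By Lemma 2, every assigned step is counted by $U$. By Lemma 1(b), the conditional expected number of assigned steps is then at most
$$C\kappa z\sqrt{\mathbb E[\beta-\alpha\mid\mathcal F_\alpha]}.$$

Sum over all pairs and segment indices, and apply Cauchy–Schwarz. The expected number of near steps is at most
$$C\kappa z\Big(\sum\Pr(\alpha<m)\Big)^{1/2}\Big(\sum\mathbb E(\beta-\alpha)\Big)^{1/2}\le C\kappa z\sqrt{k\ell\,\mathbb EA\cdot k^2m}.$$
Combining this with (6) and Step 1 proves the lemma. ∎

**Lemma 5** (Isolation). *Fix $\vartheta\in\mathbb R^d$, an integer $k\ge1$, $\epsilon>0$ and $L\ge1$. In a $\sigma$-smoothed catalog,*
$$\Pr\Big(\#\{a:h(\vartheta)-u_a(\vartheta)\le\epsilon\}>k\ \text{ and }\ \max_ag_a\le L\Big)\le(2L\epsilon/\sigma)^k.$$

PROOF. We may assume $N>k$. Condition on the set $S$ of the $k$ best items at $\vartheta$, and on $(g_a)_{a\notin S}$. For $a\in S$, let $\xi_a$ be the value of $g_a$ that would tie $a$ with the best item outside $S$. The variables $(g_a)_{a\in S}$ are now independent standard normals, conditioned on $g_a>\xi_a$.

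The event requires $\xi_a\le L$ and $g_a\le\xi_a+\epsilon/\sigma$ for all $a\in S$. By Lemma 7(c), each of these $k$ requirements has probability at most $(1+L)\epsilon/\sigma$. ∎

## B Regret Analysis of Algorithm 1

With $\Lambda$ as in Theorem 1 and a sufficiently large universal $C_2$, set
$$L=2\sqrt\Lambda,\qquad\epsilon=\frac{\sigma}{8L},\qquad k=\lceil C_2d\Lambda\rceil.$$
Then $Ne^{-L^2/2}\le p/16$ and $2\kappa Ne^{-L^2/2}\le n^{-1/2}$.

At a $\delta$-certified step, $u_b(\theta)-u_{a_t}(\theta)\le\delta+\|v_b\|_{\Sigma_t}(Z_b-L)$, where each $Z_b$ is standard normal given $\mathcal F_t$. Summing over $b$ yields
$$\Pr(r_t>\delta\mid\mathcal F_t)\le p/16,\qquad W_t\le\delta+n^{-1/2}.\tag{7}$$

**Lemma 6.** *With probability at least $1-3p/16$, no step is crowded.*

PROOF. Write $\theta=\mu_0+\Sigma_0^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I_d)$, and let $\zeta_t=\mathbb E[\zeta\mid\mathcal F_t]$. Put $\rho=4\sqrt{d/p}$. By Doob's maximal inequality, $\sup_t\|\zeta_t\|\le\rho$ except with probability $p/16$. Also $\max_ag_a\le L$ except with probability $p/16$.

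Take a deterministic $\epsilon/(2\kappa)$-net of the ball of radius $\rho$, of size at most $(1+4\kappa\rho/\epsilon)^d\le e^{Cd\Lambda}$. Gaps are $2\kappa$-Lipschitz functions of $\zeta_t$. A crowded step inside the ball therefore yields a net point at which more than $k$ items have gap at most $2\epsilon$. By Lemma 5 and a union bound, this happens together with $\max_ag_a\le L$ with probability at most $e^{Cd\Lambda}2^{-k}\le p/16$. ∎

PROOF OF THEOREM 1. Put
$$\delta_*=\tfrac12\big(\sqrt{Q/n}+Q/(\sigma n)\big)\ge n^{-1/2},$$
and let $\tau$ be the first $\delta_*$-certified step.

*Step 1: $\Pr(\tau>n)\le p/4$.* Let $J\ge0$ be the least integer with $2^J\delta_*\ge2\kappa L$, so that $J\le C\Lambda$. By Lemma 1(a), every step is $2^J\delta_*$-certified. If $J=0$, then $\tau=0$. Otherwise
$$n>Q/(4\kappa L\sigma).\tag{8}$$
Let $H=\lceil\log_2(16/p)\rceil$, and let $m$ be the largest even integer not exceeding $n/(HJ)$. By (8), $m\ge cn/\Lambda^2$.

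Let $\delta\in[\delta_*,2\kappa L]$, and condition on the history at a bounded even stopping time that is $2\delta$-certified. By (7), the conditional regret $W$ there is at most $3\delta$. Apply Lemma 4 starting from this posterior, followed by Markov's inequality. The probability that all $m/2$ even steps in the next $m$ steps are uncrowded and not $\delta$-certified is at most $C(\sqrt\chi+\chi)$, where
$$\chi=\frac{\kappa^4L^4k^4\Lambda}{m}\Big(\frac1{\delta^2}+\frac1{\epsilon\delta}\Big)\le\frac{C\kappa^4d^4\Lambda^{10}}{n}\Big(\frac1{\delta_*^2}+\frac1{\sigma\delta_*}\Big)\le\frac{C}{C_*\Lambda^2}.$$
For large $C_*$, this probability is at most $1/(2J)$.

Apply this successively with $\delta=2^{J-1}\delta_*,\dots,\delta_*$. From any even time, with conditional probability at least $1/2$, a crowded or $\delta_*$-certified step occurs within $Jm$ steps. The probability that $H$ consecutive blocks of this length all fail is at most $2^{-H}\le p/16$. Together with Lemma 6, this proves the claim.

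*Step 2: the guarantee persists.* By (7), $\Pr(\tau\le n,\ r_\tau>\delta_*)\le p/16$. On $\{\tau\le n\}$, put $D=u_{a_\tau}(\theta)-u_{a_n}(\theta)$. Then $r_n=r_\tau+D$ and $-D\le r_\tau$.

Given $\mathcal F_n$, the variable $D$ is Gaussian with nonpositive mean, because $a_n$ is the leader. Therefore
$$\Pr(\tau\le n,\ D>\delta_*)\le\Pr(\tau\le n,\ -D>\delta_*)\le p/16.$$
Altogether $\Pr(r_n>2\delta_*)\le6p/16$, which proves the first assertion.

*Step 3: the expectation.* Take $p=(\kappa Nn)^{-2}$. If $0<r_n\le2\delta_*$, then at least two items are within $2\delta_*$ of the optimum at $\theta$. The user is independent of the perturbation, so Lemma 5 applies with $k=1$.

Also $r_n\le\max_b(x_b-x_{a_n})^\top(\theta-\mu_n)$, which gives $\mathbb E\,r_n^2\le4\kappa^2N$. Use Cauchy–Schwarz on the event that $r_n>2\delta_*$ or $\max_ag_a>L$. We obtain
$$\mathbb E\,r_n\le2\delta_*\min\{1,\,4L\delta_*/\sigma\}+2\kappa\sqrt{2pN}.\tag{9}$$
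The last term is at most $2/n$. If $\sqrt{Q/n}\ge\sigma$, then $\delta_*\le Q/(\sigma n)$. Otherwise $\delta_*\le\sqrt{Q/n}$. In both cases (9) is at most $CLQ/(\sigma n)$. Summing over the odd steps bounds $\mathbb E\,R(T)$. ∎

PROOF OF COROLLARY 1. The learner behaves exactly as Algorithm 1 does on the smoothed catalog. At each step, its regret on the original catalog is larger by at most $2\sigma\max_a|g_a|$. This has mean $O(\sigma\sqrt{\log N})$. Apply Theorem 1 with the stated $\sigma$. ∎

PROOF OF COROLLARY 2. Let $B$ be the ball of radius $\rho=(2\kappa n)^{-5}$ around $\theta^*$. Its prior mass $\pi(B)$ is at least $\exp(-Cd\log(2d\kappa n))$. Apply Theorem 1 with $p=\rho\,\pi(B)$, so that $\Lambda=\widetilde O(d)$.

For $\theta\in B$, consider the laws of the baselines and the first $n$ observations under $\theta$ and under $\theta^*$. Their KL divergence is at most $n\kappa^2\rho^2/2$. By Pinsker's inequality, their total variation distance is at most $\kappa\rho\sqrt n$. The regret of any item differs by at most $2\kappa\rho$ between the two users. Averaging over $B$ gives
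$$\Pr\nolimits_{\theta^*}(r_n>2\delta_*+2\kappa\rho)\le\frac p{\pi(B)}+\kappa\rho\sqrt n\le(\kappa n)^{-4}.$$

Next, $\mu_n-\theta^*=\Sigma_n\big(\sum_{t<n}y_t\eta_t-\theta^*\big)$ and $r_n\le2\kappa\|\mu_n-\theta^*\|$. Hence $\mathbb E_{\theta^*}r_n^2\le16\kappa^4n$. Repeating Step 3 with Lemma 5 at $\theta^*$ gives $\mathbb E_{\theta^*}r_n\le CLQ/(\sigma n)$. Sum over the odd steps. ∎

PROOF OF COROLLARY 3. The dimension entered only through (5) and Lemma 6. Let $P$ be the projection onto the given subspace. For every measured vector or item feature $y$, we have $\|(I-P)\Sigma_0^{1/2}y\|\le1/n$.

Split the Gram matrix of the vectors $\Sigma_0^{1/2}y_t$, $t<n$, as $\Gamma_1+\Gamma_2$ according to $P$ and $I-P$. Then
$$\sum_{t<n}\gamma_t=\log\det(I+\Gamma_1+\Gamma_2)\le\log\det(I+\Gamma_1)+\operatorname{tr}\Gamma_2\le Cd\Lambda.$$
This replaces (5) in every window.

For Lemma 6, the part of $u_a(\mu_t)$ due to $(I-P)\zeta_t$ is the conditional expectation of a centered Gaussian with standard deviation at most $1/n$. Apply Doob's inequality to its exponentials. Except with probability $2Ne^{-L^2/2}\le p/8$, these parts stay within $L/n$ of zero for all $a$ and $t$.

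The lemma is needed only under (8), and then $L/n\le\epsilon/4$. So the net argument applies to $P\zeta_t$ with half the mesh. The total failure probability remains below $p$. ∎

## C Lower Bounds

PROOF OF THEOREM 2. Take features $0$ and $1$, $\bar\nu=0$ and $\mathcal K=\{1\}$. Use the prior $\mathcal N(0,\lambda^2)$, where $\lambda=\max\{\sigma,n^{-1/2}\}$.

Each measurement is either a noisy observation of $\theta$ or pure noise. Giving the learner $n$ observations of $\theta$ can therefore only help. The posterior variance is then $V=(n+\lambda^{-2})^{-1}\in[1/(2n),\lambda^2]$.

The posterior mean $M$ of the difference between the two rewards is a centered Gaussian with variance at most $3\lambda^2$. The best recommendation has conditional regret $\sqrt V f(|M|/\sqrt V)$. Since $\Pr(|M|\le\sqrt V)\ge c\sqrt V/\lambda$, the expected regret is at least $cV/\lambda\ge c/(2n\lambda)$.

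For the cumulative bound, take $n=2T$, so that $\lambda=\sigma$. The bound applies to each of the $T$ recommendations. ∎

PROOF OF THEOREM 3. We hide one valuable uncertainty behind a ladder of near ties. Put
$$\lambda=\frac1{400\sqrt{\log n}\,(1+n^{3/4}\sqrt\sigma)},\qquad B=2\sigma\sqrt{\log n},\qquad\rho=\frac1n+2n^{1/4}\sqrt B.$$
For large $n$, the assumption on $\sigma$ gives
$$\rho\le1/6,\qquad2B+n^{-1/2}\le\lambda,\qquad54\rho\sqrt n\le1/(2\lambda).\tag{10}$$

*The instance.* Let $\mathcal K=\{e_1,e_2\}$. The prior is centered, with covariance $\mathrm{diag}(1/(16n),\lambda^2)$. For each multiple $x$ of $1/n$ in $[-1,1]$, there is a *ladder* item with feature $(x,0)$ and $\bar\nu=-x^2/(2\sqrt n)$. One *special* item has feature $(0,1)$ and $\bar\nu=-2\lambda$.

The martingale $\xi_t=\sqrt n\,\mu_{t,1}$ has second moment at most $1/16$. Let $\mathcal E\in\mathcal F_n$ be the event that $\max_{t\le n}|\xi_t|\le1/2$ and $\max_a|\sigma g_a|\le B$. Doob's inequality and a Gaussian union bound give $\Pr(\mathcal E)\ge1/2$.

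We show by induction that, on $\mathcal E$, the coordinate $\theta_2$ is never measured up to step $n$. Suppose this holds before step $t\le n$. The posterior is then diagonal, and its second coordinate is still $\mathcal N(0,\lambda^2)$.

*The leader.* At a posterior mean with first coordinate $\xi/\sqrt n$, ladder item $x$ has value within $B$ of
$$\frac{\xi^2-(x-\xi)^2}{2\sqrt n}.$$
For $|\xi|\le1$, the best ladder item $x(\xi)$ therefore satisfies $|x(\xi)-\xi|\le\rho$. At $\xi_t$, its value lies in $[-B,\,B+n^{-1/2}]$. By (10), it is the leader, and the gap of the special item lies in $[\lambda,3\lambda]$. So a recommendation at step $t$ does not measure $\theta_2$.

*The query.* Let $x=x(\xi_t)$ and $x'=x(\xi_t+3\rho)$. Then $x'-x\ge\rho\ge1/n$. Since $x'$ is at least as good as $x$ at $\xi_t+3\rho$, its present gap is at most $3\rho(x'-x)/\sqrt n$.

The posterior variance of $\theta_1$ is at least $1/(17n)$, so $\|s_t(e_1)\|\ge1/(18n)$. Keeping only the items $x$ and $x'$, and using (10), we get
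$$\mathrm{EVOI}_t(e_1)\ge\frac{f(54\rho\sqrt n)}{18n^2}\ge\frac{f(1/(2\lambda))}{18n^2}.$$
The query $e_2$ moves only the special item, with standard deviation at most $\lambda^2$. By Lemma 7(b),
$$\mathrm{EVOI}_t(e_2)\le\lambda^2f(1/\lambda)\le e^{-3/(8\lambda^2)}f\big(1/(2\lambda)\big)<\mathrm{EVOI}_t(e_1).$$
This completes the induction.

*The regret.* On $\mathcal E$ and given $\mathcal F_n$, the advantage of the special item over the leader is Gaussian. Its mean is at least $-3\lambda$ and its standard deviation is at least $\lambda$. Hence $\mathbb E\,r_n\ge\lambda f(3)/2$. Since $\mathbb E\,r_t$ is nonincreasing, the bound holds for all $t\le n$. ∎

## D Technical Inequalities

**Lemma 7** (Gaussian estimates).

*(a) For $x\ge0$, both $\bar\Phi(x)$ and $f(x)$ are at most $e^{-x^2/2}$, and $f(x)=\int_x^\infty\bar\Phi\ge\bar\Phi(x+1)$.*

*(b) For $x\ge0$, $f(2x)\le e^{-3x^2/2}f(x)$.*

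*(c) For $x\in\mathbb R$, the density of $Z$ conditioned on $Z>x$ is at most $1+x^+$.*

PROOF. Let $\phi$ be the standard normal density. The upper bound on $f$ and part (b) follow from
$$f(x)=\phi(x)\int_0^\infty\xi\,e^{-x\xi-\xi^2/2}\,d\xi.$$
The rest of (a) is the Chernoff bound and the tail formula for an expectation. For $x<0$, the density in (c) is at most $2\phi(0)<1$. For $x\ge0$, use Birnbaum's inequality [7]:
$$\phi(x)/\bar\Phi(x)\le\big(x+\sqrt{x^2+4}\big)/2\le1+x.\qquad∎$$
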